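\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\coBH}{\mathrm{coBH}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\Modd}{M_{\mathrm{odd}}}
\newcommand{\Meven}{M_{\mathrm{even}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Stable-Unstable Semantics with Bounded Interfaces:\\
An Exact Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

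\maketitle

\begin{abstract}
The stable-unstable semantics combines $k$ normal logic programs so that each
one serves as an oracle for its predecessor. For finite ground programs, the
existence of a model is known to be $\Sigma^P_k$-complete, and $D^P$-complete
when there are two programs and they share no atoms. In this paper, we extend
these two results to a full classification. Fix $k$, and bound each
\emph{interface}, i.e., each set of atoms shared by neighbouring programs, by a
constant of its own, by the logarithm of the input size, or not at all. For
every such choice, the problem is many-one complete for $\Sigma^P_d$, for
$\Pi^P_d$, for $\Theta^P_{d+1}$, or for a level of the Boolean hierarchy over
$\Sigma^P_d$ or its complement. Here $d$ is the largest number of consecutive
programs joined by unbounded interfaces. A parity test tells which case applies,
and the level is computable. For several families of bounds we obtain it in
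closed form. For instance, with at most $w$ atoms in every interface, the level
over NP is exactly $(k-2)4^w+2^{w+1}$ for even $k$ and $(k-3)4^w+2^{w+2}-1$ for
odd $k\geq 3$. If $k$ is part of the input and $d$ is fixed, logarithmic bounds
lead to $\Theta^P_2$-completeness for $d=1$ but to
$\Delta^P_{d+1}$-completeness for every $d\geq 2$.
\end{abstract}

\noindent\textbf{Keywords:} stable-unstable semantics, polynomial hierarchy,
Boolean hierarchy

%-----------------------------------------------------------------------------

\section{Introduction}

Answer set programming (ASP) represents the solutions of a search problem as the
stable models \citep{GL88} of a logic program. Normal programs suffice for
problems in NP \citep{MT99,Niemela99}, and disjunctive programs reach the second
level of the polynomial hierarchy (PH) \citep{EG95}.

\citet{BJT16} proposed to climb the PH with normal programs alone. Their
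\emph{$k$-combined programs} are sequences of $k$ normal programs. A stable
model of one program is accepted when the remaining programs have no accepted
model that agrees with it on the shared atoms. The models obtained in this way
are called \emph{stable-unstable}. Bogaerts et al.\ show that their existence is
$\Sigma^P_k$-complete, and that for $k=2$ it drops to $D^P$ if no atoms are
shared (their Theorems 4.4 and 7.4).

The gap between these results shows that the depth $k$ does not determine the
complexity by itself. It also matters how much information a program passes to
its oracle. An encoding may pass a few flags at one level, the binary name of a
vertex at another, and an entire plan at a third. The number of shared atoms at
these levels is then constant, logarithmic, and unbounded, respectively. For
such encodings, the known theorems give only the upper bound $\Sigma^P_k$.

In this paper, we determine the complexity for every fixed depth and every
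combination of such bounds (Theorem~\ref{thm:main}). The bounded interfaces cut
a combined program into blocks. If the longest blocks have length $d$ and all
start at positions of the same parity, the problem is complete for $\Sigma^P_d$
or $\Pi^P_d$. If two of them start at positions of different parity and no
constant bound separates them, it is $\Theta^P_{d+1}$-complete. In all other
cases, it is complete for a computable level of the Boolean hierarchy over
$\Sigma^P_d$ or for the complement of such a level. We give the level in closed
form for a uniform constant bound, for all bounds at depth at most four, and
whenever all constant bounds are zero. One consequence is that, for uniform
constant bounds, no polynomial-time translation can save a single shared atom or
a single level of nesting unless the PH collapses. Finally, we let the depth
grow with the input while keeping $d$ fixed. All results concern finite ground
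programs.

We proceed as follows. Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:prelim} fixes notation. The classification is stated in
Section~\ref{sec:profiles} and proved in Sections~\ref{sec:games}
and~\ref{sec:level}. We apply it to concrete families of bounds in
Section~\ref{sec:apps}, treat unbounded depth in Section~\ref{sec:beyond}, and
close with Section~\ref{sec:concl}.

%-----------------------------------------------------------------------------

\section{Related Work}
\label{sec:related}

Pairs of a generating and a testing program were studied by \citet{EP06}, who
translate them into disjunctive programs. \citet{BJT16} made the construction
recursive, and \citet{Janhunen22} gave a translation for a main program with any
number of oracles. Two later formalisms use explicit quantifiers instead. The
language ASP(Q) of \citet{ART19} quantifies over stable models. For normal
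programs, its coherence problem is PSPACE-complete in general and complete for
$\Sigma^P_n$ or $\Pi^P_n$ with $n$ quantifiers. \citet{FLRSS21} quantify over
atoms and also obtain PSPACE-completeness. The complexity of ASP(Q) with weak
constraints is analysed by \citet{MRT24} and \citet{CMR26}. Classes such as
$\Theta^P_{n+1}$ arise there from optimization. Our programs have no
optimization, and the intermediate classes come from limited communication
alone. We are not aware of an earlier classification by the number of shared
atoms beyond the $D^P$ result mentioned above.

Our tools come from the theory of the Boolean hierarchy \citep{Cai88}. The idea
of locating a problem in this hierarchy by counting \emph{mind changes} along
chains is due to \citet{WW85}; see \citet{Kosub05} for a version based on
labelled partial orders, and \citet{ABT96} for the exact levels of another
family of problems. Two border cases of our results are restatements of the
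normal forms of \citet{Cai88}: depth two with a constant bound gives unions of
$D^P$ sets, and empty interfaces give nested differences of NP sets. What we add
is the partial order that describes combined programs, the proof that all its
chains can be realized within the given bounds, and the computation of the
longest chains.

The treatment of $\Theta^P_{d+1}$ relies on \citet{Wagner87,Wagner90} and
\citet{BH91}. Dependencies among oracle calls have also been restricted through
the shape of the query graph. \citet{Gottlob95} shows that trees of NP queries
capture $\Theta^P_2$, and \citet{GR22} extend this to graphs of bounded
separator number. The $\Theta$ cases of Section~\ref{sec:beyond} are close in
spirit to these results. In a query graph, however, a query receives the
\emph{answers} to other queries, whereas a component of a combined program
receives part of a \emph{witness} chosen by its predecessor.

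%-----------------------------------------------------------------------------

\section{Preliminaries: Combined Programs and Complexity Classes}
\label{sec:prelim}

A \emph{normal program} $\PP$ over a finite vocabulary $\sigma$ is a finite set
of rules
$h\leftarrow a_1\land\dots\land a_n\land\lnot b_1\land\dots\land\lnot b_m$ with
atoms from $\sigma$. For $I\subseteq\sigma$, delete the rules that have some
$b_j\in I$ and drop the negative literals from the others. If $I$ is the least
model of the result, it is a \emph{stable model} of $\PP$. The program may be
\emph{parameterized} by a set $\tau\subseteq\sigma$ of atoms that occur in no
head. Its \emph{parameterized stable models} are the sets $I$ that are stable
models of $\PP$ extended with the facts $I\cap\tau$. This property can be
checked in polynomial time.

We write the nested pairs of \citet{BJT16} as sequences. A \emph{$k$-combined
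program} $\CC=(\PP_1,\dots,\PP_k)$ consists of normal programs $\PP_i$, its
\emph{components}, over vocabularies $\sigma_i$. For $1\leq i<k$, the $i$th
\emph{interface} is $\eta_i=\sigma_i\cap\sigma_{i+1}$, and $\PP_{i+1}$ is
parameterized by $\eta_i$. The parameters of $\PP_1$ are arbitrary, and we put
$\eta_0=\eta_k=\emptyset$. A \emph{stable-unstable model} of
$(\PP_i,\dots,\PP_k)$ is a parameterized stable model $I$ of $\PP_i$ such that,
if $i<k$, no stable-unstable model $J$ of $(\PP_{i+1},\dots,\PP_k)$ satisfies
$J\cap\eta_i=I\cap\eta_i$. We call $\CC$ \emph{coherent} if it has a
stable-unstable model. Its size, including the vocabularies, is $\|\CC\|$.

Completeness always refers to polynomial-time many-one reductions. A
\emph{$\Sigma_d$-sentence} is a closed quantified Boolean formula
$\exists\vec x_1\forall\vec x_2\cdots Q\vec x_d\,\psi$ with $\psi$
quantifier-free. Truth of such sentences is $\Sigma^P_d$-complete
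\citep{Stockmeyer76,Wrathall76}. The class $\Delta^P_{d+1}$ is polynomial time
with a $\Sigma^P_d$ oracle, and $\Theta^P_{d+1}$ is its restriction to one round
of parallel queries. A constant number of rounds gives the same class
\citep{BH91}; the proof, stated for $d=1$, relativizes.

A language $L$ belongs to $\BH_\ell(\Sigma^P_d)$, level $\ell$ of the
\emph{Boolean hierarchy} over $\Sigma^P_d$, if there are
$L_1\supseteq\dots\supseteq L_\ell$ in $\Sigma^P_d$ such that $L$ consists of
the words lying in an odd number of the $L_j$. The complements of these
languages form $\coBH_\ell(\Sigma^P_d)$, which is contained in
$\BH_{\ell+1}(\Sigma^P_d)$. We have $\BH_1(\Sigma^P_d)=\Sigma^P_d$ and
$\BH_2(\NP)=D^P$. If $\BH_\ell(\NP)=\coBH_\ell(\NP)$ for some $\ell\geq1$, then
the PH collapses \citep{Kadin88,CK96}.

A list of $\Sigma_d$-sentences is \emph{descending} if its true members precede
its false ones. Its \emph{count} is the number of true members. The following
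fact goes back to \citet{Wagner87,Wagner90}.

\begin{lemma}\label{lem:lists}
If $L\in\BH_\ell(\Sigma^P_d)$, then every word $x$ can be mapped in polynomial
time to a descending list of $\ell$ $\Sigma_d$-sentences whose count is odd iff
$x\in L$. For $L\in\Theta^P_{d+1}$, the same holds with lists of polynomial
length.
\end{lemma}

\begin{proof}
For the first claim, express each statement $x\in L_j$ as a sentence. For the
second, suppose that $m$ parallel queries are asked on $x$. Let $\varphi_{2j}$
say that at least $j$ queries are true. Let $\varphi_{2j+1}$ say that
$\varphi_{2j+2}$ holds, or that there is a set of $j$ true queries such that the
machine accepts when exactly these are answered positively. These are
$\Sigma^P_d$ statements. If $t$ queries are true, then
$\varphi_1,\dots,\varphi_{2m+1}$ is descending, with count $2t+1$ if $x\in L$
and $2t$ otherwise.
\end{proof}

%-----------------------------------------------------------------------------

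\section{Interface Profiles}
\label{sec:profiles}

We want to bound each interface separately, so we record one bound per
interface.

\begin{definition}[Profile]
A \emph{profile} of depth $k\geq1$ is a sequence $\w=(w_1,\dots,w_{k-1})$ over
$\mathbb{N}\cup\{\log,\infty\}$, where $0\in\mathbb{N}$. An interface $\eta$ of
$\CC$ \emph{obeys} a number $w$ if $|\eta|\leq w$, it obeys $\log$ if
$|\eta|\leq\log_2\|\CC\|$, and it always obeys $\infty$. The problem $\SU(\w)$
asks whether a given $k$-combined program, in which every $\eta_i$ obeys $w_i$,
is coherent. We put $w_0=w_k=0$.
\end{definition}

The bounds can be checked in polynomial time, so we disregard inputs that
violate them. Below, $[a,b]$ denotes the interval $\{a,\dots,b\}$ of length
$b-a+1$, and \emph{cutting at $i$} means separating $i$ from $i+1$.

\begin{definition}[Blocks and segments]
Cutting $[1,k]$ at all $i$ with $w_i\neq\infty$ gives the \emph{blocks} of $\w$.
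Cutting it only at those $i$ with $w_i\in\mathbb{N}$ gives the \emph{segments}.
Let $d$ be the largest length of a block. A block of length $d$ is \emph{long}.
It is \emph{positive} if its first index is odd, and \emph{negative} otherwise.

A segment is \emph{active} if it contains a long block, and \emph{passive}
otherwise. An active segment is \emph{positive} (\emph{negative}) if all its
long blocks are, and \emph{mixed} if it contains long blocks of both signs. It
is \emph{anchored} if its last block is its only long block.
\end{definition}

\begin{example}\label{ex:five}
The profiles $(\infty,0,0,\infty)$, $(\infty,\log,0,\infty)$, and
$(\infty,\log,\log,\infty)$ all have the blocks $[1,2]$, $[3,3]$, and $[4,5]$.
Thus $d=2$, the block $[1,2]$ is positive, and $[4,5]$ is negative. In the first
profile, every block is a segment and both active segments are anchored. The
second has the positive segment $[1,3]$, which is not anchored, and the anchored
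negative segment $[4,5]$. The third has a single segment, which is mixed.
\end{example}

\begin{theorem}[Classification]\label{thm:main}
Let $\w$ be a profile whose long blocks have length $d$.
\begin{enumerate}
\item If all long blocks are positive, $\SU(\w)$ is $\Sigma^P_d$-complete. If
all are negative, it is $\Pi^P_d$-complete.
\item If some segment is mixed, $\SU(\w)$ is $\Theta^P_{d+1}$-complete.
\item Otherwise, $\SU(\w)$ is complete for $\BH_\ell(\Sigma^P_d)$ or for
$\coBH_\ell(\Sigma^P_d)$. The level $\ell=\ell(\w)\geq2$ is the computable
number of Definition~\ref{def:table}, and Lemma~\ref{lem:side} with
Proposition~\ref{prop:complete} tells which of the two classes applies.
\end{enumerate}
\end{theorem}

The results of \citet{BJT16} are the cases $\w=(\infty,\dots,\infty)$ and
$\w=(0)$. The proof takes up the next two sections.

%-----------------------------------------------------------------------------

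\section{Combined Programs as Games}
\label{sec:games}

A combined program defines a game with $k$ moves. The \emph{states} in layer $i$
are the elements of $S_i=2^{\eta_i}$. The only state of a one-element layer,
such as $S_0$ or $S_k$, is written $*$. The options for move $i$ are
\[
R_i=\{(I\cap\eta_{i-1},\,I\cap\eta_i)\mid
I\text{ is a parameterized stable model of }\PP_i\},
\]
and membership in $R_i$ is in NP. The players Odd and Even make the odd and the
even moves, respectively, and a player who cannot move loses.

For $R\subseteq S_{i-1}\times S_i$ and $X\subseteq S_i$, let $\Diamond_R X$ be
the set of states with some $R$-successor in $X$, and $\Box_R X$ the set of
states with all $R$-successors in $X$. Put $F_i=\Diamond_{R_i}$ for odd $i$ and
$F_i=\Box_{R_i}$ for even $i$, and let $F_{[a,b]}=F_a\circ\dots\circ F_b$. All
these maps are monotone. We have $s\in F_{[a,b]}(X)$ iff Odd can force, starting
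from $s$, that Even gets stuck or that move $b$ ends in $X$.

We write $\ov X$ for the complement of $X$ within its layer. The \emph{dual} of
a map $G$ is $G^*(X)=\ov{G(\ov X)}$. Duality exchanges $\Diamond_R$ and $\Box_R$
and commutes with composition. Finally, let $N_i=\emptyset$ for odd $i$ and
$N_i=S_i$ for even $i$. With this target set, no state is good for the player
who makes move $i$, and
\begin{equation}\label{eq:dead}
F_i(N_i)=\ov{N_{i-1}}\quad\text{regardless of }R_i .
\end{equation}
Similarly, if $R_i=\emptyset$, then $F_i$ is constantly $\ov{N_{i-1}}$.

\begin{lemma}\label{lem:game}
$\CC$ is coherent iff $F_{[1,k]}(\ov{N_k})\neq\emptyset$.
\end{lemma}

\begin{proof}
Let $W_k=\emptyset$, and let $W_{i-1}$ consist of the sets $I\cap\eta_{i-1}$ for
stable-unstable models $I$ of $(\PP_i,\dots,\PP_k)$. By definition,
$W_{i-1}=\Diamond_{R_i}\ov{W_i}$. Put $V_i=W_i$ for even $i$ and $V_i=\ov{W_i}$
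for odd $i$. Then $V_k=\ov{N_k}$ and $V_{i-1}=F_i(V_i)$, and $\CC$ is coherent
iff $V_0\neq\emptyset$.
\end{proof}

Conversely, every game whose moves are in NP arises from a program.

\begin{lemma}\label{lem:compile}
Let $C_1,\dots,C_k$ be Boolean circuits, where $C_i$ has inputs $s$, $t$, $z$
with $|s|=u_{i-1}$ and $|t|=u_i$, and $u_0=u_k=0$. In polynomial time one can
construct a $k$-combined program with $|\eta_i|=u_i$ and
$R_i=\{(s,t)\mid\exists z\ C_i(s,t,z)=1\}$.
\end{lemma}

\begin{proof}
Take pairwise disjoint interfaces. In $\PP_i$, the bits of $s$ are the
parameters $\eta_{i-1}$, the bits of $t$ are the atoms of $\eta_i$, and all
other atoms are private. For each bit $x$ of $t$ or $z$, include
$x\leftarrow\lnot x'$ and $x'\leftarrow\lnot x$. Represent conjunction gates by
rules $g\leftarrow p\land q$ and negation gates by $g\leftarrow\lnot p$. For the
output gate $o$, add $f\leftarrow\lnot f\land\lnot o$. The parameterized stable
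models of $\PP_i$ correspond to the satisfying assignments of $C_i$.
\end{proof}

In hardness proofs, we therefore describe only games. States are coded in
binary. Unused codes take part in no move and can be ignored. A layer with
polynomially many states obeys $\log$ once the program is padded with private
facts. We say that move $i$ \emph{copies} if $R_i$ is the identity relation, in
which case $F_i$ is the identity map.

The next lemma supplies the upper bounds. In it, $X$ is either listed explicitly
or is the whole layer.

\begin{lemma}\label{lem:upper}
Consider the problem of deciding $s\in F_{[a,b]}(X)$, given $\CC$, $s$, and $X$.
\begin{enumerate}
\item For intervals of a fixed length $e\geq1$, it is in $\Sigma^P_e$ if $a$ is
odd and in $\Pi^P_e$ if $a$ is even.
\item Let $\CC$ obey a fixed profile $\w$. Suppose that cutting $[a,b]$ at all
$i$ with $w_i\neq\infty$ leaves pieces of length at most $d$. If all pieces of
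length $d$ start at odd indices, the problem is in $\Sigma^P_d$. If they all
start at even indices, it is in $\Pi^P_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $R_i$ is in NP, the operator $\Diamond_{R_i}$ turns a $\Pi^P_{e-1}$
predicate into a $\Sigma^P_e$ predicate, and $\Box_{R_i}$ turns a
$\Sigma^P_{e-1}$ predicate into a $\Pi^P_e$ predicate. Part~1 follows by
induction.

In the odd case of Part~2, the problem for each single piece is in $\Sigma^P_d$
by Part~1. The layer at each cut has polynomially many states, so we can guess a
subset of it. We then verify that each guessed set is contained in the image of
the next one under the piece between them, using $\{s\}$ and $X$ at the two
ends. By monotonicity, suitable guesses exist iff $s\in F_{[a,b]}(X)$. The
verification is a conjunction of polynomially many $\Sigma^P_d$ conditions. In
the even case, the same argument for the dual maps puts the complement in
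$\Sigma^P_d$.
\end{proof}

For the lower bounds, a block must evaluate a $\Sigma_d$-sentence and consult
the blocks to its right within the same $d$ moves. We achieve this by letting
the opponent choose which of the two to examine.

Let $[a,b]$ have length $d\geq2$, and let $S_{a-1}$ and $S_b$ be explicitly
listed. A \emph{plain claim} is a pair $(s,Y)$ with $s\in S_{a-1}$ and
$Y\subseteq S_b$. A \emph{conditional claim} $(s,Y,\varphi)$ has a
$\Sigma_d$-sentence $\varphi$ in addition. A family of claims defines a map $G$
by
\[
s\in G(X)\iff
\text{there is a claim $(s,Y)$, or a claim $(s,Y,\varphi)$ with $\varphi$ true,
such that $Y\subseteq X$.}
\]
There is one \emph{exception}. If $d$ is odd and $X=\emptyset$, all sentences
count as false. If $d$ is even and $X=S_b$, all sentences count as true.

\begin{lemma}\label{lem:claims}
Suppose that the claims of a family have names of polynomial length, and that
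names can be recognized and decoded in polynomial time. Then circuits for the
moves $a,\dots,b$ can be constructed in polynomial time so that $F_{[a,b]}=G$ if
$a$ is odd and $F_{[a,b]}=G^*$ if $a$ is even. In both cases, the exception
affects only $F_{[a,b]}(N_b)$.
\end{lemma}

\begin{proof}
By adding dummy variables, assume that all sentences have the same quantifier
prefix over $\vec x_1,\dots,\vec x_d$. Let $a$ be odd. The states inside the
interval record the choices made so far. In move $a$, from state $s$, Odd names
a claim with first entry $s$ and assigns $\vec x_1$. In move $a+1$, Even has two
kinds of options.
\begin{itemize}
\item Even may select a state $t$ in the set $Y$ of the claim. The rest of the
play is then forced, and move $b$ ends in $t$.
\item If the claim is conditional, Even may dispute its sentence. Then the moves
$a+1,\dots,b$ assign $\vec x_2,\dots,\vec x_d$. The assignment in move $b$ is
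allowed only if it makes the matrix true (when Odd moves) or false (when Even
moves). It serves as the witness $z$ of Lemma~\ref{lem:compile}, and the move
may end in any state of $S_b$.
\end{itemize}
Odd survives all options of the first kind iff $Y\subseteq X$. If $X\neq N_b$,
then $S_b$ contains a state that is good for the last player, so Odd wins the
dispute, for a suitable $\vec x_1$, iff the sentence is true. If $X=N_b$, the
last player loses every dispute, which is the exception. Hence $F_{[a,b]}=G$.

For even $a$, use the same moves with the players exchanged. This dualizes the
map and replaces $N_b$ by its complement.
\end{proof}

%-----------------------------------------------------------------------------

\section{Locating the Exact Level}
\label{sec:level}

In the first two subsections, $\w$ is a profile without mixed segments.

\subsection{Tables and Chains}

The layers at the two ends of a segment have constant size, so a segment can
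behave in only finitely many ways. We order these behaviours by the direction in
which a $\Sigma^P_d$ predicate can certify them. Put $S_i=\{0,1\}^{w_i}$
whenever $w_i\in\mathbb{N}$.

\begin{definition}[Table]\label{def:table}
A \emph{table} $g$ assigns to each segment $A=[a,b]$ a monotone map
$g_A\colon 2^{S_b}\to2^{S_{a-1}}$. If $a=b$, this map must have the form
$\Diamond_R$ for odd $a$ and $\Box_R$ for even $a$. The \emph{value} of $g$ is
$1$ if the composition of its maps sends $\ov{N_k}$ to $\{*\}$, and $0$
otherwise. We write $g\preceq g'$ if the following hold for all segments
$A=[a,b]$ and all $X\subseteq S_b$:
\begin{enumerate}
\item $g_A(X)=g'_A(X)$ if $A$ is passive, or if $A$ is anchored and $X=N_b$;
\item $g_A(X)\subseteq g'_A(X)$ if $A$ is positive;
\item $g_A(X)\supseteq g'_A(X)$ if $A$ is negative.
\end{enumerate}
A chain $g^0\preceq\dots\preceq g^m$ is \emph{alternating}, with $m$
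\emph{changes}, if consecutive tables have different values. The \emph{level}
$\ell(\w)$ is the largest number of changes of an alternating chain.
\end{definition}

The tables form a finite partial order, so $\ell(\w)$ is finite and computable.

Let $A_1,\dots,A_m$ be the active segments from left to right. Put $e_j=0$ if
$A_j$ is positive and $e_j=1$ if it is negative, and let $\bar e_j=1-e_j$. Let
$\alpha$ be the number of changes between neighbouring letters of
$e_1\cdots e_m$. Let $\beta$ be the corresponding number after deleting every
$e_j$ for which $j<m$ and $A_j$ is anchored.

\begin{lemma}\label{lem:zero}
We have $\ell(\w)\geq1+\alpha+\beta$, with equality if all numerical entries of
$\w$ are $0$.
\end{lemma}

\begin{proof}
Suppose first that all numerical entries are $0$, and identify $\emptyset$ and
$\{*\}$ with $0$ and $1$. Every map in a table is then the identity or a
constant. The value of the table is its leftmost constant, or $\ov{N_k}$ if
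there is none.

Along a chain, the map of $A_j$ can only advance in the order: constant $e_j$,
identity, constant $\bar e_j$. We say that $A_j$ \emph{opens} when it leaves the
first map and \emph{closes} when it reaches the last. If $A_j=[a,b]$ is
anchored, then $N_b=e_j$ for odd $d$ and $N_b=\bar e_j$ for even $d$. By
Condition~1, an anchored segment therefore cannot close if $d$ is odd, and
cannot open if $d$ is even. There is no further restriction: an active segment
of length one occurs only for $d=1$, and its two permitted maps are the constant
$e_j$ and the identity. For $0\leq r\leq m$ and a bit $\kappa$, let
$\omega(r,\kappa)$ be the word
\[
e_1\cdots e_r\ \kappa\ \bar e_r\cdots\bar e_1
\]
with $e_j$ deleted if $A_j$ cannot open, and $\bar e_j$ deleted if $A_j$ cannot
close.

The values of any alternating chain form a subsequence of some
$\omega(r,\kappa)$. To see this, take the leftmost segment whose map is the same
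constant $\kappa$ throughout the chain, and let $A_1,\dots,A_r$ be the active
segments to its left. If there is no such segment, take $r=m$ and
$\kappa=\ov{N_k}$. The value of each table is decided by the leftmost constant
among the maps of $A_1,\dots,A_r$, or else by $\kappa$. If $A_j$ decides with
$e_j$, it opens later in the chain, and if it decides with $\bar e_j$, it has
closed earlier. So the deciding letter is not deleted. The maps to the left of
the deciding one are identities and cannot return to their first constant, and a
closed segment stays closed. Hence the deciding letter never moves to the left
in $\omega(r,\kappa)$, which proves the assertion.

Now let $A_m=[a,b]$, $\kappa^*=\ov{N_b}$, and $\omega=\omega(m,\kappa^*)$. If
$A_m$ is anchored, $\kappa^*$ equals its deleted letter. So in all cases, the
letters of $A_m$ and $\kappa^*$ together read $e_m\bar e_m$, up to repetitions.
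It follows that every $\omega(r,\kappa)$ is a subsequence of $\omega$, up to
repetitions. It also follows that $\omega$ has $\alpha$ changes in one half,
$\beta$ in the other, and one in the middle. Thus
$\ell(\w)\leq1+\alpha+\beta$.

To attain this bound, give the segment following $A_m$, if there is one, the
constant $\kappa^*$. For a segment of length one, this is the map of the empty
relation. Give all other passive segments the identity. Start each $A_j$ with
the constant $e_j$ if it can open, and with the identity otherwise. Open the
segments that can open, one at a time from left to right, by giving them the
identity. Then close those that can close, from right to left. The values spell
$\omega$.

For arbitrary numerical entries, take this chain for the profile in which they
are all replaced by $0$. Choose a state $o_i\in S_i$ at each end of a segment.
Replace the map $g_A$ of $A=[a,b]$ by the map that sends $X$ to $S_{a-1}$ if
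$g_A$ sends the truth value of $o_b\in X$ to $1$, and to $\emptyset$ otherwise.
For $a=b$, the new map comes from the relation $\emptyset$ or
$S_{a-1}\times\{o_b\}$. The replacement preserves $\preceq$ and values.
\end{proof}

\begin{lemma}\label{lem:side}
All alternating chains with $\ell(\w)$ changes begin with the same value
$c(\w)$. If $d$ is odd or $A_1$ is not anchored, they begin with $e_1$.
Otherwise, they end with $\bar e_1$.
\end{lemma}

\begin{proof}
Let $g^0\preceq\dots\preceq g^\ell$ be such a chain. Both values occur in it,
because $\ell\geq1$ by Lemma~\ref{lem:zero}. The segments to the left of
$A=A_1=[a,b]$ are passive, so their maps are the same throughout the chain.
Suppose that $A$ is positive.

If $d$ is odd or $A$ is not anchored, let $g$ arise from $g^0$ by replacing the
map of $A$ with the constant $g^0_A(\emptyset)$. This is a table, since for
$a=b$ the new map is $\Diamond_\emptyset$. Moreover $g\preceq g^0$, since
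$N_b=\emptyset$ if $A$ is anchored. The new constant is contained in every set
$g^j_A(X)$. So the value of $g$ is at most that of every $g^j$, and hence is
$0$. As the chain cannot be extended, $g^0$ has value $0$.

If $d$ is even and $A$ is anchored, then $a<b$ and $N_b=S_b$. Replacing the map
of $A$ in $g^\ell$ with the constant $g^\ell_A(S_b)$ gives a table
$g\succeq g^\ell$. This constant contains every $g^j_A(X)$, so $g$ has value
$1$, and by maximality so does $g^\ell$.

For negative $A$, exchange $\emptyset$ and $S_b$, $\Diamond$ and $\Box$, the two
inclusions, and the two values. Finally, the last value of the chain determines
the first.
\end{proof}

\subsection{From Chains to Completeness}

\begin{proposition}\label{prop:complete}
Let $\w$ have no mixed segment and let $\ell=\ell(\w)$. Then $\SU(\w)$ is
complete for $\BH_\ell(\Sigma^P_d)$ if $c(\w)=0$, and for
$\coBH_\ell(\Sigma^P_d)$ if $c(\w)=1$.
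\end{proposition}

\begin{proof}
Write $c=c(\w)$.

\emph{Membership.} By adding shared atoms that occur in no rule, we may assume
that $|\eta_i|=w_i$ whenever $w_i\in\mathbb{N}$. The maps $F_A$ then form a
table $g^{\CC}$, and by Lemma~\ref{lem:game} its value is $1$ iff $\CC$ is
coherent.

For a fixed table $g$, the condition $g\preceq g^{\CC}$ is in $\Sigma^P_d$.
Indeed, Conditions~2 and~3 are finite conjunctions of statements $s\in F_A(X)$
for positive $A$ and $s\notin F_A(X)$ for negative $A$. These are in
$\Sigma^P_d$ by Lemma~\ref{lem:upper}. For passive $A$, the same lemma puts both
kinds of statements in $\Sigma^P_d$. For anchored $A=[a,b]$,
Equation~\eqref{eq:dead} gives $F_A(N_b)=F_{[a,b-1]}(\ov{N_{b-1}})$. Either
$[a,b-1]$ is empty or all its pieces are shorter than $d$, so again both kinds
of statements are in $\Sigma^P_d$.

For $j\geq1$, let $L_j$ be the set of programs $\CC$ for which there is an
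alternating chain $g^1\preceq\dots\preceq g^j$ such that $g^1$ has value $1-c$
and $g^j\preceq g^{\CC}$. Each $L_j$ is a finite union of $\Sigma^P_d$ sets, and
$L_j\supseteq L_{j+1}$. By Lemma~\ref{lem:side}, $L_{\ell+1}$ is empty. Suppose
that $\CC$ lies in exactly $j$ of these sets. If $j=0$, then $g^{\CC}$ has value
$c$, as it would otherwise witness $\CC\in L_1$. If $j\geq1$, then $g^{\CC}$ has
the same value as $g^j$, as the chain could otherwise be extended by $g^{\CC}$.
Thus the value of $g^{\CC}$ differs from $c$ iff $j$ is odd.

\emph{Hardness.} Fix an alternating chain $g^0\preceq\dots\preceq g^\ell$. Given
a descending list $\varphi_1,\dots,\varphi_\ell$ with unknown count $t$, we
construct a game with $F_A=g^t_A$ for every segment $A=[a,b]$. Its value differs
from $c$ iff $t$ is odd, so Lemmas~\ref{lem:lists} and~\ref{lem:compile} finish
the proof. There are three cases.

Let $A$ be passive, so that $g^t_A=g^0_A$ is known. If $a=b$, use a relation
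that defines this map. If $a<b$ and $a$ is odd, let move $a$ lead from $s$ to
any set $Y\subseteq S_b$ with $s\in g^0_A(Y)$, let move $a+1$ lead from $Y$ to
any of its elements, and let the remaining moves copy. By monotonicity, this
defines $g^0_A$. For even $a$, do the same with the dual of $g^0_A$.

Let $A$ be active and $d=1$. Then $a=b$, because $A$ is not mixed. The maps
$g^j_A$ come from relations $R^0\subseteq\dots\subseteq R^\ell$. Allow a move if
it belongs to $R^0$, or to some $R^j$ for which $\varphi_j$ is true. This is an
NP condition and it defines $R^t$.

Let $A$ be active and $d\geq2$. Choose a long block $B=[a',b']$ in $A$, with
$b'<b$ unless $A$ is anchored. The moves of $A$ before $B$ copy the states of
$S_{a-1}$, and those after $B$ copy the states of $S_b$. If $b'<b$, we add to
layer $b'$ one extra state without successors. This state is good for the player
who makes move $b'$, so the argument passed to $F_B$ is never $N_{b'}$. For
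positive $A$, apply Lemma~\ref{lem:claims} to $B$ and the claims
\[
(s,Y)\ \text{ for } s\in g^0_A(Y),\qquad
(s,Y,\varphi_j)\ \text{ for } 1\leq j\leq\ell \text{ and } s\in g^j_A(Y),
\]
where $Y$ ranges over the subsets of $S_b$. Apart from the exception, we obtain
$F_A(X)=\bigcup_{j\leq t}g^j_A(X)=g^t_A(X)$. The exception arises only if $A$ is
anchored and $X=N_b$. It then yields $g^0_A(N_b)$ or $g^\ell_A(N_b)$, and both
equal $g^t_A(N_b)$ by Condition~1. For negative $A$, the duals of the maps
$g^j_A$ increase with $j$. We form the claims from these duals, and
Lemma~\ref{lem:claims} dualizes the result back to $g^t_A$.

Only layers strictly inside a long block have more than constantly many states,
and the layers at the ends of segments have the prescribed sizes. After padding,
the program therefore obeys $\w$.
\end{proof}

\subsection{Proof of the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
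If all long blocks are positive, the value of a table cannot decrease along
$\preceq$. Together with Lemma~\ref{lem:zero}, this gives $\ell(\w)=1$ and
$c(\w)=0$. If all are negative, then likewise $\ell(\w)=1$ and $c(\w)=1$. In
Case~3 we have $\alpha\geq1$, so $\ell(\w)\geq2$. Hence Cases~1 and~3 follow
from Proposition~\ref{prop:complete}.

For membership in Case~2, evaluate $F_{[1,k]}(\ov{N_k})$ block by block from the
right. The layers at the ends of a block have polynomially many states. By
Lemma~\ref{lem:upper}, each block thus takes one round of parallel $\Sigma^P_d$
queries, and the number of blocks is constant.

For hardness, take a descending list. By adding true sentences in pairs at the
front and false sentences at the end, we bring it to the form
$\varphi_1,\dots,\varphi_{2m}$ with $\varphi_2$ true and $\varphi_{2m}$ false,
without changing the parity of the count. The set
$Z=\{j\mid\varphi_{2j}\text{ is false}\}$ is then a nonempty proper subset of
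$[1,m]$. The count is odd iff $\varphi_{2j-1}$ is true for some $j\in Z$.

Let $B=[a,b]$ and $B'=[a',b']$, with $b<a'$, be long blocks of opposite signs in
one segment. None of $w_b,\dots,w_{a'-1}$ is a number, so we may use $[1,m]$ as
the set of states in the layers $b,\dots,a'-1$. The layers up to $a-1$ and from
$b'$ on have one state. The moves before $B$ and between the two blocks copy.
The moves after $B'$ are empty, so the argument passed to $F_{B'}$ is
$\ov{N_{b'}}$. If $d\geq2$, give $B'$ the claims $(j,\emptyset,\varphi_{2j})$
and $B$ the claims $(*,\{j\},\varphi_{2j-1})$, for $j\in[1,m]$. If $d=1$, allow
the move $(j,*)$ in $B'$ iff $\varphi_{2j}$ is true, and the move $(*,j)$ in $B$
iff $\varphi_{2j-1}$ is true.

If $B$ is positive, then $B'$ returns $Z$, and $F_B(Z)$ is nonempty iff the
count is odd. If $B$ is negative, then $B'$ returns $\ov Z$, and $F_B(\ov Z)$ is
nonempty iff the count is even. The exception of Lemma~\ref{lem:claims} never
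arises. Since $\Theta^P_{d+1}$ is closed under complement,
Lemma~\ref{lem:lists} gives hardness in both cases.
\end{proof}

%-----------------------------------------------------------------------------

\section{Applications}
\label{sec:apps}

We now evaluate the level for concrete profiles and derive limits on
translations between them.

\subsection{Interfaces of Constant Size}

With constant bounds everywhere, coherence depends on one NP question for each
possible move. The next theorem shows that, under a monotonicity condition, the
number of possible moves of one of the players determines the level exactly.

\begin{theorem}\label{thm:constant}
Let $\w\in\mathbb{N}^{k-1}$, let $\varepsilon=k\bmod2$, and put
\[
\Modd=\sum_{\substack{1\leq i\leq k\\ i\text{ odd}}}2^{w_{i-1}+w_i},\qquad
\Meven=\sum_{\substack{1\leq i\leq k\\ i\text{ even}}}2^{w_{i-1}+w_i}.
\]
Then $\SU(\w)$ is $\BH_{\ell(\w)}(\NP)$-complete, and
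\[
\ell(\w)\leq\min\{2\Modd-\varepsilon,\ 2\Meven+\varepsilon\}.
\]
Equality holds if the sequence $w_1,w_3,w_5,\dots$, taken over the odd indices
up to and including $k$, is nonincreasing or nondecreasing.
\end{theorem}

\begin{proof}
Here $d=1$ and every segment has length one. Lemma~\ref{lem:side} gives
$c(\w)=0$, so completeness follows from Proposition~\ref{prop:complete}. A table
is simply a graph with layers $S_i$ of size $n_i=2^{w_i}$ and edge sets
$R_i\subseteq S_{i-1}\times S_i$, and $\preceq$ is inclusion of edges. Call a
state \emph{won} if it has a lost successor, and \emph{lost} otherwise. As in
the proof of Lemma~\ref{lem:game}, the value is $1$ iff the state in $S_0$ is
won.

\emph{Upper bound.} The complete layered graph has value $\varepsilon$, so a
longest alternating chain runs from value $0$ to value $\varepsilon$. If the
value rises $r$ times and falls $f$ times, then
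$\ell(\w)=2r-\varepsilon=2f+\varepsilon$. A rise needs a new edge in some $R_i$
with $i$ odd, and a fall needs one with $i$ even. Hence $r\leq\Modd$ and
$f\leq\Meven$.

\emph{Lower bound.} We insert edges in rounds. Between rounds, there is a set
$U_i\subseteq S_i$ of \emph{used} states for each odd $i<k$, initially empty,
and the graph has exactly the edges incident with used states. By backward
induction, all states in even layers are then lost and all used states are won.
In particular, the value is $0$.

A round is given by odd indices $p\leq q\leq k$ such that $U_i\neq\emptyset$ for
all odd $i<p$, together with an unused state $z_i$ for each odd $i\in[p,q]$. It
consists of the following steps.
\begin{enumerate}
\item In one step, insert all edges from $S_{p-1}$ to $z_p$.
\item For $i=p,p+2,\dots,q-2$, and for each $v\in S_{i+1}$ in turn, insert
$(z_i,v)$ and then, in a separate step, $(v,z_{i+2})$.
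\item If $q<k$, insert all edges from $z_q$ to $S_{q+1}$ in one step, and
declare all $z_i$ used.
\end{enumerate}
A round with $q=k$ will only occur as the last one.

We show that every step changes the value. Call the used states and the $z_j$
\emph{live}. Once all edges into $z_i$ are present, the edges among the layers
$0,\dots,i$ are exactly those incident with live states, and every odd layer up
to $i$ contains a live state. Going backwards through these layers, we find that
\begin{equation}\label{eq:live}
\text{the value is $1$}\iff\text{some live state of layer $i$ is lost.}
\end{equation}
After Step~1, $z_p$ has no successor, so the value is $1$. During stage $i$ of
Step~2, $z_{i+2}$ has no successor and is lost. The used states of layer $i+2$
are still won, as nothing has changed to their right. So $v\in S_{i+1}$ is won
iff the edge $(v,z_{i+2})$ is present. After the insertion of $(z_i,v)$, every
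live state of layer $i$ has the lost successor $v$, and the value is $0$ by
\eqref{eq:live}. After the insertion of $(v,z_{i+2})$, all successors of $z_i$
are won, and the value is $1$. Step~3 restores the situation between rounds,
with value $0$.

Suppose that $n_1\geq n_3\geq\cdots$. For $j=n_1,n_1-1,\dots,1$, play a round
with $p=1$ and with $q$ the largest odd index such that $n_q\geq j$. Each odd
layer $i$ takes part in exactly $n_i$ rounds. For odd $k$ we have $n_k=1$, so
only the last round has $q=k$. Since $n_0=1$, every edge into an odd layer is
inserted in a step of its own, and this step is a rise. So there are $\Modd$
rises, and $2\Modd-\varepsilon$ changes.

Otherwise $n_1\leq n_3\leq\cdots$, and the sequence is not constant. Then $k$ is
even, because $n_k=1$. For $j=1,\dots,n_{k-1}$, play a round with $q=k-1$ and
with $p$ the least odd index such that $n_p\geq j$. The first round has $p=1$
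and makes all $U_i$ nonempty. Again layer $i$ takes part in exactly $n_i$
rounds. Since $n_k=1$, every edge out of an odd layer is inserted in a step of
its own, and this step is a fall. So there are $2\Meven$ changes.
\end{proof}

The condition for equality holds for all uniform bounds, and for all constant
bounds when $k\leq4$.

\begin{corollary}\label{cor:uniform}
Fix $k\geq2$ and $w\geq0$. Coherence of $k$-combined programs with at most $w$
atoms in each interface is $\BH_{\lambda(k,w)}(\NP)$-complete, where
\[
\lambda(k,w)=
\begin{cases}
(k-2)\,4^w+2^{w+1} & \text{if $k$ is even,}\\
(k-3)\,4^w+2^{w+2}-1 & \text{if $k$ is odd.}
\end{cases}
\]
For arbitrary constant bounds, with $n_i=2^{w_i}$, the level is $2n_1$ at depth
two, $2(n_1+n_2)-1$ at depth three, and $2\min\{n_1+n_2n_3,\ n_1n_2+n_3\}$ at
depth four.
\end{corollary}

\begin{proof}
Evaluate the sums in Theorem~\ref{thm:constant}. For odd $k$, the sequence
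$w_1,w_3,\dots,w_k$ is nonincreasing in the cases considered, and the proof
above shows that the minimum is $2\Modd-1$.
\end{proof}

The value $\lambda(2,0)=2$ is the $D^P$ result of \citet{BJT16}. The level grows
like $2^w$ at depths two and three, and like $4^w$ from depth four on.

All other profiles of depth at most four fall under Case~1 or~2 of
Theorem~\ref{thm:main}. If such a profile contains $\infty$, then $d\geq2$, and
two long blocks of opposite signs would need at least five components. If it
contains $\log$ but not $\infty$, it has a mixed segment and the problem is
$\Theta^P_2$-complete.

\subsection{Trading Depth for Shared Atoms}

Exact levels tell us when additional shared atoms can make up for fewer levels
of nesting, and vice versa. Let $\SU_{k,w}$ denote the problem of
Corollary~\ref{cor:uniform}.

\begin{corollary}
Let $k,k'\geq2$ and $w,w'\geq0$. If $\lambda(k,w)\leq\lambda(k',w')$, then
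$\SU_{k,w}$ reduces to $\SU_{k',w'}$. Otherwise, there is no polynomial-time
many-one reduction unless the PH collapses.
\end{corollary}

\begin{proof}
The first claim follows from completeness. If
$\lambda(k,w)>\ell=\lambda(k',w')$, a reduction implies
$\coBH_\ell(\NP)\subseteq\BH_{\ell+1}(\NP)\subseteq\BH_\ell(\NP)$. Then
$\BH_\ell(\NP)$ is closed under complement and the PH collapses.
\end{proof}

The function $\lambda$ is strictly increasing in both arguments. So, unless the
PH collapses, neither argument can be lowered while the other is kept.

\begin{example}
Four components with one shared atom per interface have level
$\lambda(4,1)=12$. They are thus equivalent, under polynomial-time translations
that preserve coherence, to twelve components that share nothing. They can also
be translated into a generator and a tester that share three atoms, since
$\lambda(2,3)=16$. Two shared atoms do not suffice unless the PH collapses,
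since $\lambda(2,2)=8$.
\end{example}

\subsection{Independent Groups of Components}

When all constant bounds are zero, neighbouring segments share no atoms. This
generalizes the independent programs of \citet{BJT16} to any depth.

\begin{corollary}\label{cor:zero}
Let $\w\in\{0,\log,\infty\}^{k-1}$ have no mixed segment, and let
$\ell=1+\alpha+\beta$. Put $c=e_1$ if $d$ is odd or $A_1$ is not anchored, and
$c=(\bar e_1+\ell)\bmod2$ otherwise. Then $\SU(\w)$ is complete for
$\BH_\ell(\Sigma^P_d)$ if $c=0$, and for $\coBH_\ell(\Sigma^P_d)$ if $c=1$.
\end{corollary}

\begin{proof}
Combine Lemmas~\ref{lem:zero} and~\ref{lem:side} with
Proposition~\ref{prop:complete}.
\end{proof}

\begin{example}[Example~\ref{ex:five} continued]
For $(\infty,0,0,\infty)$, we have $\alpha=1$, $\beta=0$, and $c=1$, so the
problem is $\coBH_2(\Sigma^P_2)$-complete. For $(\infty,\log,0,\infty)$, we have
$\alpha=\beta=1$ and $c=0$, so it is $\BH_3(\Sigma^P_2)$-complete. For
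$(\infty,\log,\log,\infty)$, it is $\Theta^P_3$-complete by
Theorem~\ref{thm:main}. The depth alone gives the bound $\Sigma^P_5$ in all
three cases.
\end{example}

%-----------------------------------------------------------------------------

\section{Beyond Fixed Depth}
\label{sec:beyond}

So far, the depth has been a constant. We now let it vary and bound only the
length of the blocks. For $d\geq1$ and $\gamma\in\mathbb{N}\cup\{\log\}$, let
$\SU^*(d,\gamma)$ be the coherence problem for combined programs of arbitrary
depth in which, among any $d$ consecutive interfaces, at least one obeys
$\gamma$.

\begin{theorem}\label{thm:unbounded}
The problem $\SU^*(d,\gamma)$ is $\Theta^P_{d+1}$-complete if
$\gamma\in\mathbb{N}$ or $d=1$. It is $\Delta^P_{d+1}$-complete if $\gamma=\log$
and $d\geq2$.
\end{theorem}

\begin{proof}
\emph{Membership.} Cut the program at the interfaces that obey $\gamma$. The
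pieces have length at most $d$, and their end layers have polynomially many
states. Evaluating them from right to left with Part~1 of
Lemma~\ref{lem:upper} places the problem in $\Delta^P_{d+1}$. If
$\gamma\in\mathbb{N}$, each piece has constantly many possible arguments, so one
round of queries determines all their maps. If $d=1$, one round of NP queries
determines all relations $R_i$.

\emph{Hardness for $\Theta^P_{d+1}$.} Take a descending list, padded with a
false sentence if necessary so that its length $m$ is odd. Consider the profile
over $\{0,\infty\}$ with $m$ blocks of length $d$, separated by blocks of length
one if $d$ is even. The signs alternate, beginning with a positive block. In the
notation of Corollary~\ref{cor:zero}, $\ell=m$ and $c=0$. The proof of
Lemma~\ref{lem:zero} gives an alternating chain with $m$ changes explicitly. The
hardness construction of Proposition~\ref{prop:complete} treats each segment
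separately, in time polynomial in the size of the list. It yields an instance of
$\SU^*(d,0)$, and hence of $\SU^*(d,\gamma)$, that is coherent iff the count is
odd.

\emph{Hardness for $\Delta^P_{d+1}$.} Let $d\geq2$, and fix an input of a
polynomial-time machine with a $\Sigma^P_d$ oracle. We may assume that the
machine asks exactly $m$ queries, whatever the answers, and accepts iff the last
answer is positive. Let $\varphi_j(u)$ be the $\Sigma_d$-sentence that it asks
after receiving the answers $u\in\{0,1\}^{j-1}$, and let $v_1,\dots,v_m$ be the
correct answers. Between blocks, we use the states
$S=\{\top,\bot\}\cup([1,m]\times\{0,1\})$. Put
$X_j=\{\top\}\cup\{(i,v_i)\mid i\leq j\}$. All sets passed between blocks will
contain $\top$ and omit $\bot$, so the exception of Lemma~\ref{lem:claims} never
arises.

For each $j$, we build two blocks of length $d$. The positive block $B^+_j$ has
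the claims
\[
(s,\{s\})\ \text{ for } s\in S,\qquad
\big((j,1),\ \{(i,u_i)\mid i<j\},\ \varphi_j(u)\big)\ \text{ for }
u\in\{0,1\}^{j-1}.
\]
The set in a conditional claim is contained in $X_{j-1}$ iff
$u=v_1\cdots v_{j-1}$. So this block adds $(j,1)$ to $X_{j-1}$ if $v_j=1$, and
otherwise changes nothing. Call the result $X'$. The negative block $B^-_j$ has
the claims
\[
(s,\{s\})\ \text{ for } s\neq(j,0),\qquad
\big((j,0),\ \{(i,1-u_i)\mid i<j\},\ \varphi_j(u)\big)\ \text{ for }
u\in\{0,1\}^{j-1}.
\]
Here the set in a conditional claim is contained in $\ov{X'}$ iff
$u=v_1\cdots v_{j-1}$. For the map $G$ of these claims, $G(\ov{X'})$ therefore
contains $(j,0)$ iff $v_j=1$, and it agrees with $\ov{X'}$ elsewhere. Hence the
block returns $G^*(X')=X_j$.

Arrange the game as a first move, the blocks $B^-_m,B^+_m,\dots,B^-_1,B^+_1$,
and a last move. Insert copying moves where needed, so that each block has its
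intended sign and the last move has an odd index. The only option for the last
move is $(\top,*)$, so it returns $X_0$. The only option for the first move is
$(*,(m,1))$. The resulting program is coherent iff $(m,1)\in X_m$, that is, iff
the machine accepts. All layers that are not strictly inside a block have at
most $2m+2$ states, so they obey $\log$ after padding.
\end{proof}

%-----------------------------------------------------------------------------

\section{Conclusion}
\label{sec:concl}

We have classified the existence of stable-unstable models of finite ground
programs for every fixed depth and every choice of constant, logarithmic, or
unbounded interfaces. The longest blocks fix the position in the polynomial
hierarchy. Their parities and the bounds around them decide between
$\Sigma^P_d$, $\Pi^P_d$, the Boolean hierarchy, and $\Theta^P_{d+1}$. The upper
bounds use only that models of a component can be checked in polynomial time,
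and the programs constructed for the lower bounds have no positive cycles.

The level in the Boolean hierarchy is always computable, and
Theorem~\ref{thm:constant} and Corollary~\ref{cor:zero} give it in closed form
for the families covered there. For the remaining profiles, we obtain it only by
a finite search through the tables. Whether it has a closed form in general is
left open.

%-----------------------------------------------------------------------------

\end{document}
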